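# A Top-$k$ Archive Never Settles: Non-Convergence and Sharp Snapshot Counts for Generation-Free ABC with Noisy Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Generation-free approximate Bayesian computation (ABC) draws each candidate from a Gaussian mixture on the $k$ best evaluations so far, and reweights the history against $m$ snapshots of that mixture. Herold, Götz and Schug (2026) prove that the estimate converges if the ratio of the true sampling mixture to the snapshot mixture has a limit. We show that for fixed $m$ this hypothesis fails almost surely, and that the estimate itself has no limit, however the snapshots and their weights are chosen.

We assume a uniform prior on a $d$-dimensional cube, a fixed $k\ge d+1$, exact sampling from the mixture with bounded lag, and a Gaussian kernel whose bandwidth reaches a positive floor. The simulator must produce small discrepancies with comparable probabilities at all parameters.

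In this setting we also determine how many snapshots are necessary and sufficient for error $O_P(n^{-1/2})$ on smooth test functions after $n$ evaluations. The order is $\sqrt{n\log n}$ for evenly spaced snapshots and $\sqrt n$ for the best preassigned times. For snapshots chosen after the run it is $\log n$ when $d\ge2$, and $\log n/\log\log n$ when $d=1$. The last two lower bounds hold even if every Gaussian component may be refitted.

## 1 Introduction

ABC estimates a posterior from simulations when the likelihood cannot be evaluated. Sequential versions usually work in generations, which leaves parallel workers idle. Herold, Götz and Schug (2026), henceforth HGS, remove the generations. Their sampler proposes from an archive of the $k$ lowest-discrepancy particles. After the run, it weights every particle against a mixture of $m\le21$ evenly spaced proposal snapshots.

HGS prove that this estimate tracks the posterior tilted by a *fidelity ratio* $r_n$, the true sampling mixture divided by the snapshot mixture. Their convergence and consistency statements (Corollaries 2 and 3) additionally assume that $r_n$ has a uniform limit (Assumption 5). They do not establish this assumption for the sampler.

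We show that no analysis can establish it in the setting of §4, which requires a noisy simulator, a bandwidth floor and bounded lag. Archive changes become rare, but an archive formed near call $n$ typically stays in force for a number of calls of order $n$. A few recent archives therefore always account for a fixed share of the history, and their randomness never averages out.

Under these assumptions, we make three contributions:

1. With fixed $m$, almost surely neither the fidelity ratio nor the posterior estimate converges (Theorem 1). Drawing a fixed share of the candidates from the prior does not repair this.
2. With snapshot times fixed in advance and $m\le n^{2/3}$, the best attainable tilt has order $1/m$. With even spacing it has order $\sqrt{\log m}/m$ (Theorem 2).
3. With snapshots chosen after the run, the best attainable tilt is $e^{-\Theta(m)}$ for $d\ge2$ and $e^{-\Theta(m\log m)}$ for $d=1$, down to errors polynomially small in $n$ (Theorem 3).

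## 2 Background and Related Work

**Mixture denominators.** Weighting against the mixture of all proposals is the balance heuristic (Veach and Guibas, 1995; Owen and Zhou, 2000). Cornuet et al. (2012) applied it to adaptive proposals. Marin et al. (2019) prove consistency for a modified scheme in which the proposals converge. Cheaper denominators have been built by partitioning or truncating the mixture (Elvira et al., 2015; El-Laham et al., 2019). Liu and Chua (2026) use only recent proposals, arguing that the proposals become stationary.

**Archive turnover.** The closest work is Appendix A of HGS. It observes about $k\log n$ archive changes and explains this by a record-statistics heuristic. It bounds the snapshot error by $V_n/m$, where $V_n$ is the total variation of the proposal path, and notes that a fixed $m$ relies on the path settling. It gives no lower bound, and we know of none for this sampler. Buchner (2026) studies a related turnover effect, the loss of modes in nested sampling.

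**Approximation and quadrature.** Moment matching by Carathéodory's theorem is a standard way to compress Gaussian mixtures (Ghosal and van der Vaart, 2001), and we use it for $d=1$. Ma, Wu and Yang (2024) show that the worst one-dimensional location mixture on a fixed interval needs order $\log(1/\eta)/\log\log(1/\eta)$ components for accuracy $\eta$. Our lower bound instead concerns the random mixture that the sampler generates. It holds in every dimension and lets the approximant choose its covariances.

We borrow three other ideas. Small-ball probabilities give lower bounds for quantization (Dereich et al., 2003). Nonuniform designs improve the quadrature of random processes (Sacks and Ylvisaker, 1966). Adaptive nodes outperform preassigned ones for integrands with jumps (Plaskota and Wasilkowski, 2005).

## 3 Method

### 3.1 History and archive

The prior is uniform on $\Theta=[0,1]^d$, and the kernel is $K_\epsilon(\rho)=e^{-\rho^2/2\epsilon^2}$. The target $\pi_\epsilon$ has density proportional to $L(\theta)=\mathbb E[K_\epsilon(\rho)\mid\theta]$.

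As in HGS, candidates are indexed in proposal order and adapted to a filtration $(\mathcal F_i)$. Given $\mathcal F_{i-1}$, the candidate $\theta_i$ has density $\tilde q_i$. Given also $\theta_i$, its discrepancy $\rho_i$ has law $p(\cdot\mid\theta_i)$. It carries a parent weight $w_i$.

For $i\ge k$, the archive $A_i$ holds the $k$ triples $(\theta,\rho,w)$ with the smallest discrepancies among the first $i$. A *change* occurs at $i$ if $A_i\ne A_{i-1}$.

### 3.2 Archive proposal

Let $\varphi_{x,\Sigma}$ be the Gaussian density with mean $x$ and covariance $\Sigma$, and let $\varphi^\Theta_{x,\Sigma}$ be its normalized restriction to $\Theta$. The *snapshot* at call $i\ge k$, with bandwidth $\epsilon_i$, is

$$
q_i=\beta+(1-\beta)\sum_{a\in A_i}W_a\,\varphi^\Theta_{\theta_a,\Sigma},\qquad W_a\propto w_aK_{\epsilon_i}(\rho_a),\qquad \sum_aW_a=1. \tag{1}
$$

Here $\Sigma=s_1\mathrm{Cov}_W+(s_2\operatorname{tr}\mathrm{Cov}_W+\sigma^2)I$, where $\mathrm{Cov}_W$ is the covariance of $\sum_aW_a\delta_{\theta_a}$, and $s_1,s_2\ge0$ and $\sigma>0$ are fixed. HGS use $\beta=0$, and we allow any $\beta\in[0,1)$. For $i<k$ we set $q_i=1$.

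### 3.3 Denominators and the posterior estimate

Given a denominator $\bar q_n$, the estimate, the draw mixture and the fidelity ratio are

$$
\widehat\pi_n\propto\sum_{i\le n}\frac{K_\epsilon(\rho_i)}{\bar q_n(\theta_i)}\,\delta_{\theta_i},\qquad \bar q_n^\star=\frac1n\sum_{i\le n}\tilde q_i,\qquad r_n=\frac{\bar q_n^\star}{\bar q_n}. \tag{2}
$$

Let $\mathcal Q$ be the class of functions $\lambda+\int\varphi_{x,\Sigma}\,\Xi(dx,d\Sigma)$ on $\Theta$. Here $\lambda\ge0$, the measure $\Xi\ge0$ is supported on $\{x\in\Theta,\ \sigma^2I\preceq\Sigma\preceq\sigma_+^2I\}$, and $\lambda+|\Xi|\in[1/b,b]$. The constants $\sigma_+$ and $b$ are large enough that $\mathcal Q$ contains every snapshot. This class is convex and is compact in every $C^j(\Theta)$. Its members satisfy $0<q_-\le q\le q_+$.

Let $\mathcal Q_m$ be the subclass in which $\Xi$ has at most $mk$ atoms. It contains every mixture of the prior and $m$ snapshots. For large $b$ it also contains the approximately normalized denominators of HGS.

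A *grid* is a deterministic sequence $0=\tau_0\le\dots\le\tau_m=n$, with *cells* $(\tau_s,\tau_{s+1}]$. It is *even* if all cells have a common length $h\le n$, except that the first and last may be shorter. In that case $n/m\le h\le3n/m$. The draw-proportional denominator of a grid is

$$
\bar q_n=\lambda+(1-\lambda)\sum_{s<m}\frac{\tau_{s+1}-\tau_s}{n}\,q_{\tau_s},\qquad 0\le\lambda\le1/m. \tag{3}
$$

HGS use an even grid and a prior floor of $0.5/(m+1)$.

## 4 Theoretical Analysis

Write $\pi^r$ for the law with density proportional to $Lr$. We measure error in the dual Sobolev norm, and define the *tilt* $B_n$, by

$$
\|\mu\|_*=\sup\{\mu(f):\|f\|_{H^{d+2}(\Theta)}\le1\},\qquad B_n=\|\pi^{r_n}-\pi_\epsilon\|_*.
$$

On probability measures, this Hilbert norm metrizes weak convergence and is at most a constant times $W_1$. Our lower bounds therefore also hold for the Wasserstein distance. Our upper bounds on $B_n$ also hold in total variation. Lemma 5 shows that $\|\widehat\pi_n-\pi_\epsilon\|_*=B_n+O_P(n^{-1/2})$.

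**Assumptions.**

**Assumption 1 (noise).** There are $\rho_0>0$, an atomless probability measure $\gamma$ on $[0,\rho_0]$, and constants $0<a_-\le1\le a_+$ such that $a_-\gamma\le p(\cdot\mid\theta)\le a_+\gamma$ on $[0,\rho_0]$ for every $\theta$.

**Assumption 2 (bandwidth floor).** There is an almost surely finite stopping time $n_0\ge k$ with $\epsilon_i=\epsilon>0$ for all $i\ge n_0$.

**Assumption 3 (archive size and lag).** The archive size $k\ge d+1$ is fixed. Every $\tilde q_i$ lies in $\mathcal Q$, and $1/q_+\le w_i\le1/q_-$. For some integer $\ell\ge1$, whenever $i\ge n_0+\ell$ and no change occurs in $(i-\ell,i]$,

$$
\tilde q_{i+1}=q_i,\qquad w_{i+1}=1/q_i(\theta_{i+1}).
$$

Assumption 1 holds for a Euclidean discrepancy if the summaries have a density bounded above and below near the observed value, uniformly in $\theta$. The Gaussian-mean benchmark of HGS is an example. The assumption implies $L_-:=\inf L>0$.

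Assumption 2 describes a run that reaches the floor HGS recommend.

Assumption 3 covers their parent weights, which average the current proposal with $S$ buffered ones. With one worker, $\ell=(S+1)k$ suffices. With several, it suffices that every result reaches all workers, and that every worker proposes again, within a bounded number of calls.

Constants $c,C>0$ may depend on the simulator and the sampler's settings. They never depend on $n$, $m$ or the grid.

**Theorem 1 (no limit).** *Let Assumptions 1–3 hold.*

*(a) For each fixed $m$ there is $\eta>0$ such that, almost surely, every sequence $\bar q_n\in\mathcal Q_m$ and every probability measure $\nu$ satisfy*

$$
\limsup_n\|\widehat\pi_n-\nu\|_*\ge\eta .
$$

*In particular, $\widehat\pi_n$ has no weak limit and $r_n$ has no uniform limit.*

*(b) Let $\beta=0$, and let $\bar q_n\in\mathcal Q$ satisfy $\bar q_n\ge\delta$ for a fixed $\delta>0$, with any number of snapshots. Almost surely, for every $x\in\Theta$, the sequence $\widehat\pi_n$ has a weak limit point with density at most*

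$$
\frac{q_+}{\delta L_-}\,\varphi^\Theta_{x,\sigma^2I}.
$$

Part (a) leaves the tracking theorem of HGS intact. It shows that the hypothesis of their two corollaries has probability zero in this setting.

In part (b), $q_+$ can be taken polynomial in $1/\sigma$. For small $\sigma$, the limit point is therefore concentrated within $O(\sigma\sqrt{\log(1/\sigma)})$ of $x$, and HGS set $\sigma$ near $10^{-6}$ box widths. With a fixed prior floor, the estimate returns infinitely often to a narrow spike at every point of the box.

**Theorem 2 (preassigned snapshots).** *Let Assumptions 1–3 hold, and let $2\le m=m_n\le n^{2/3}$. Let $\bar q_n\in\mathcal Q$ be any measurable function of the snapshots $q_{\tau_0},\dots,q_{\tau_m}$ on a grid.*

*(a) For every grid, $\mathbb P(B_n\ge c/m)\ge1/2$ for large $n$. Denominator (3) on the grid $\tau_s=\lfloor ns^2/m^2\rfloor$ attains $B_n=O_P(1/m)$.*

*(b) For an even grid, $\mathbb P(B_n\ge c\sqrt{\log m}/m)\ge1/2$ for large $n$. Denominator (3) attains $B_n=O_P(\sqrt{\log m}/m)$.*

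Put $\psi(m)=m\log(m+1)$ if $d=1$, and $\psi(m)=m$ if $d\ge2$.

**Theorem 3 (snapshots chosen after the run).** *Let Assumptions 1–3 hold. There are $c,C>0$ such that the following hold for every sequence $m=m_n\ge1$.*

*(a) If $e^{-C\psi(m)}\ge1/n$, then for large $n$,*

$$
\mathbb P\Big(\inf_{\bar q_n\in\mathcal Q_m}B_n\ge e^{-C\psi(m)}\Big)\ge\frac12 .
$$

*(b) Some convex combination of at most $m$ snapshots, computable from the history, attains $B_n=O_P(e^{-c\psi(m)}+n^{-1}\log n)$.*

**Corollary 4 (snapshots needed for the Monte Carlo rate).** *Under Assumptions 1–3, the smallest order of $m$ that permits $\|\widehat\pi_n-\pi_\epsilon\|_*=O_P(n^{-1/2})$ is as follows.*

| Denominator | Order of $m$ |
|---|---|
| Built from an even grid | $\sqrt{n\log n}$ |
| Built from the best preassigned grid | $\sqrt n$ |
| Chosen from $\mathcal Q_m$ after the run, $d\ge2$ | $\log n$ |
| Chosen from $\mathcal Q_m$ after the run, $d=1$ | $\log n/\log\log n$ |

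**Where the lower bounds come from.** In each doubling of the history, the archive is entirely replaced with probability bounded away from zero. With probability again bounded away from zero, the new proposal is then quantitatively far from the span of earlier ones (Lemma 9). Each such proposal enters $\bar q_n^\star$ multiplied by its own random holding time. The draw mixture thus spreads in more directions than a family with $O(m)$ parameters can cover. A preassigned grid loses more, because it cannot tell where in a cell a change occurred.

## 5 Discussion

*Take snapshots when the archive changes.* After the floor is reached there are only $O_P(\log n)$ distinct snapshots. Weighting each by its holding time reproduces the draw mixture up to $O_P(n^{-1}\log n)$, by Lemma 6. For fixed $k$, this takes order $n\log n$ density evaluations. An even grid needs order $n^{3/2}\sqrt{\log n}$ to reach the Monte Carlo rate.

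*Let the prior floor vanish.* HGS extend their tracking theorem to growing $m$ by holding the floor fixed (their Remark 2). For small $\sigma$, Theorem 1(b) rules out almost sure convergence in that regime. With a floor of order $1/m$, as in their implementation, Theorem 2(b) gives consistency in probability whenever $m\to\infty$ with $m\le n^{2/3}$.

*Do not infer accuracy from the effective sample size alone.* At the floor, the effective sample size grows linearly in $n$. The error at fixed $m$ still does not vanish.

## 6 Limitations

The results are asymptotic at fixed $k$. Their constants depend on $k$, $\sigma$ and $q_\pm$ and can be very poor, and the excursions in Theorem 1(b) may be extremely rare. Nothing here contradicts the small errors that HGS measure on finite runs, none of which reached a bandwidth floor.

We assume exact sampling from (1) and exact normalizers in the parent weights. The implementation's rejection cap and underflow redraws are omitted. Deterministic simulators and unbounded lags are not covered.

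The lower bounds concern estimators of the form (2). They do not apply to weights that divide each draw by its own proposal.

## 7 Conclusion

On a noisy simulator, a fixed-size archive keeps renewing itself on a logarithmic time scale. Under Assumptions 1–3, tracking with a fixed number of snapshots therefore cannot be strengthened to convergence. The Monte Carlo rate requires polynomially many snapshots if their times are preassigned, and about logarithmically many if they are chosen after the run.

## Appendix A: Proofs

### A.1 Setting

In §§A.1–A.3, $\mathbb P$ may be the law of the run conditioned on any event $F\in\mathcal F_{t_0}$ of positive probability. The constants do not depend on $F$ or $t_0$. Only the meaning of "large $t$" and "large $n$" does.

This gives a zero–one principle:

> **(Z)** If $E\in\mathcal F_\infty$ satisfies $\mathbb P(E\mid F)\ge c>0$ for all such $F$, then $E$ holds almost surely.

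Indeed, $\mathbb P(E\mid\mathcal F_{t_0})\ge c$ for every $t_0$, and these conditional probabilities converge to $\mathbf 1_E$ by Lévy's theorem.

Unless marked otherwise, norms and distances of functions are those of $L^2(\Theta)$.

**Lemma 5 (tracking and tilt).** *(a) The quantity $\sup_{\bar q_n\in\mathcal Q}\|\widehat\pi_n-\pi^{r_n}\|_*$ is $O_P(n^{-1/2})$ and tends to zero almost surely.*

*(b) For $q,\bar q,q',\bar q'\in\mathcal Q$, write the densities of $\pi^{q/\bar q}$ and $\pi^{q'/\bar q'}$ as $Lg$ and $Lg'$. Then*

$$
c\|g-g'\|^2\le\|\pi^{q/\bar q}-\pi^{q'/\bar q'}\|_*\le C(\|q-q'\|+\|\bar q-\bar q'\|).
$$

*Proof.* (a) By Sobolev embedding, $Z_i=K_\epsilon(\rho_i)\delta_{\theta_i}-L\tilde q_i$ are bounded martingale differences in the Hilbert space $(H^{d+2})^*$. Their average $\bar Z_n$ therefore has $\mathbb E\|\bar Z_n\|_*^2=O(1/n)$. Also $\sum_i Z_i/i$ converges almost surely, so $\bar Z_n\to0$ by Kronecker's lemma.

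Multiplication by $1/\bar q$ is bounded on $H^{d+2}$, uniformly over $\mathcal Q$. The unnormalized versions of $\widehat\pi_n$ and $\pi^{r_n}$ thus differ by at most $C\|\bar Z_n\|_*$. The second has mass at least $L_-/q_+$, so normalization changes only the constant.

(b) The upper bound holds in total variation, because all functions involved are bounded above and below. For the lower bound, test against $g-g'$. Its $H^{d+2}$ norm is at most $C$, and the test gives $\int L(g-g')^2\ge L_-\|g-g'\|^2$. ∎

Give particle $i$ the *mark* $U_i=\gamma([0,\rho_i])$. Assumption 1 gives

$$
a_-x\le\mathbb P(U_i\le x\mid\mathcal F_{i-1},\theta_i)\le a_+x\qquad(0\le x<1). \tag{4}
$$

Let $u_t$ and $v_t$ be the largest and smallest marks in $A_t$. Both are positive and nonincreasing. Given $\mathcal F_t$, a change at $t+1$ has probability at most $a_+u_t$.

Let $J(t,n)$ count the changes in $(t,n]$, and put $\bar q_n^\circ=n^{-1}\sum_{i=0}^{n-1}q_i$. For a constant $\kappa$, call $t$ *regular* if $n_0\le t$ and $1/\kappa\le tv_t\le tu_t\le\kappa$.

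**Lemma 6 (turnover).** *There is $\kappa$ such that the following hold for large $t$.*

*(a) $\mathbb Eu_t^2\le C/t^2$. A change at $t+1$ has probability at most $C/t$. The probability that two changes after $t$ lie within distance $h$ is at most $Ch/t$.*

*(b) The time $t$ is regular with probability at least $0.98$.*

*Moreover, $J(k,n)=O_P(\log n)$ and $\|\bar q_n^\star-\bar q_n^\circ\|_\infty=O_P(n^{-1}\log n)$.*

*Proof.* Apply (4) to the last $\lfloor t/2\rfloor$ calls. For $y<t$,

$$
\mathbb P(tu_t>y)\le\mathbb P\big(\mathrm{Bin}(\lfloor t/2\rfloor,a_-y/t)<k\big)\le Ce^{-cy}.
$$

This gives the first two claims of (a). The third probability is at most $\sum_{i\ge t}a_+^2h\,\mathbb Eu_i^2$.

The first $t_0$ marks are positive, so a union bound gives $\mathbb P(tv_t<1/\kappa)\le a_+/\kappa+o(1)$. Together with the tail bound and Assumption 2, this proves (b).

Summing (a) gives the bound on $J$. Finally, $\tilde q_{i+1}\ne q_i$ for at most $n_0+\ell+\ell J(k,n)$ indices $i<n$. ∎

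The *ideal chain from $t$* is the Markov chain of archives started at $A_t$ that always uses bandwidth $\epsilon$, draws from its current snapshot $q$, and assigns the weight $1/q$.

Let $T_0=t<T_1<\cdots$ be its starting time and change times. Let $Q_l$ be its snapshot at $T_l$, and put $H_l=T_{l+1}-T_l$. The *jump chain* is its sequence of distinct archives. As for any Markov chain, given $\mathcal F_t$ and the jump chain, the holding times $H_l$ are independent and geometric. Their parameters satisfy $p_l\le a_+u_t$.

**Lemma 7 (removing the lag).** *The archives $(A_i)_{i\ge t}$ can be coupled to agree forever with the ideal chain from $t$, except with probability at most $\mathbb P(n_0>t)+C/t$.*

*Proof.* Work on $\{n_0\le t\}$. Call $i\ge t$ exceptional if $i<t+\ell$ or a change occurs in $(i-\ell,i]$. At all other times the two transition laws agree. At an exceptional time, both keep the archive with probability at least $1-a_+u_i$. A stepwise maximal coupling therefore fails with probability at most

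$$
a_+\mathbb E\sum_{i\text{ exceptional}}u_i\le a_+\ell\Big(\mathbb Eu_t+a_+\sum_{i\ge t}\mathbb Eu_i^2\Big)\le C/t.\qquad∎
$$

### A.2 Renewal of the archive

Fix an integer $R\ge2$. Let $\mathcal R_t$ be the event that:

- exactly $k$ changes occur in $(t,Rt]$, all by time $2t$;
- they are more than $\ell$ calls from each other and from $t$;
- every entrant has a mark below $v_t$.

On $\mathcal R_t$, the archive $A_{2t}$ consists of these entrants. Let $\gamma_t$ be $\gamma$ conditioned on having mark below $v_t$.

**Lemma 8 (renewal).** *For large regular $t$, given $\mathcal F_t$, the law of the entrants $(\theta_a,\rho_a)_{a\le k}$ restricted to $\mathcal R_t$ dominates $c_R(\mathrm{Leb}\otimes\gamma_t)^{\otimes k}$, where $c_R>0$.*

*Proof.* There are at least $ct^k$ admissible tuples of change times. Fix one. At each of its $k$ times, the conditional law of the new particle dominates $q_-a_-v_t\,\mathrm{Leb}\otimes\gamma_t$, and $v_t\ge1/(\kappa t)$. At each of the fewer than $Rt$ other times, no change occurs with conditional probability at least $1-a_+\kappa/t$. Multiply these bounds and sum over the tuples. ∎

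**Lemma 9 (escape from a subspace).** *Take $R=2$. There are $c,C>0$ such that, for large regular $t$, every $N\ge1$, and every $\mathcal F_t$-measurable subspace $V\subset L^2(\Theta)$ of dimension at most $N$,*

$$
\mathbb P\big(\mathcal R_t,\ \operatorname{dist}(q_{2t},V)\ge\omega_N\mid\mathcal F_t\big)\ge c,\qquad \omega_N:=e^{-CN^{1/d}\log(N+1)}.
$$

*Proof.* By Lemma 8, we may fix the entrants' discrepancies and take their positions independent and uniform. The difficulty is that the weights and the covariance both depend on these positions.

*Step 1: the covariance and any one position have a bounded joint density.* Entrant $a$ receives the weight $1/q(\theta_a)$, where $q$ is built from the first $a-1$ entrants and the $k-a+1$ best old members. All these discrepancies are at most $\rho_0$. By induction on $a$, the final archive weights are smooth functions of $(\theta_1,\dots,\theta_k)$ with $W_a\ge c$ and $|\nabla W_a|\le C$. These bounds are uniform over the old archive and the discrepancies.

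Since $k\ge d+1$, we can fix $z_1^0,\dots,z_k^0$ that affinely span $\mathbb R^d$. Write $\theta_a=x_0+\xi z_a$, where $x_0$ is the center of $\Theta$ and $\xi>0$ is small. Restrict $z$ to the ball $\mathcal B$ of radius $\xi$ about $z^0$. Let $\Gamma(z)$ be the weighted covariance of $z_1,\dots,z_k$. Then $\Sigma$ is a function of $\Gamma$, and $\Gamma^0:=\Gamma(z^0)\succeq cI$.

Fix $a$ and let $F_a(z)=(\Gamma(z),z_a)$. Let $D$ be its derivative at $z^0$ computed with the weights held fixed. For a symmetric matrix $E$ and a vector $y$, the map $D$ sends the direction

$$
\dot z_j=y+\tfrac12E(\Gamma^0)^{-1}(z_j^0-z_a^0),\qquad j\le k,
$$

to $(E,y)$. Thus $D$ has a right inverse of norm at most $C$. The weights have $z$-gradient $O(\xi)$, so the true derivative of $F_a$ is within $C\xi$ of $D$ throughout $\mathcal B$.

Fix $\xi$ small enough. On every slice of $\mathcal B$ parallel to $(\ker D)^\perp$, we then have $|F_a(z)-F_a(z')|\ge c|z-z'|$. By Fubini's theorem, for $z$ uniform on $\mathcal B$,

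$$
(\Gamma,\theta_a)\text{ has density at most }C,\text{ and }\Gamma\text{ lies in a fixed bounded set.} \tag{5}
$$

The restriction to $\mathcal B$ costs only a constant factor in probability.

*Step 2: extracting polynomial moments.* Add the constant functions to $V$. It then suffices to treat

$$
q(x)=\frac{q_{2t}(x)-\beta}{1-\beta}=e^{-x^\top\Sigma^{-1}x/2}\sum_ac_a\,e^{x^\top\Sigma^{-1}\theta_a},\qquad c\le c_a\le C.
$$

Let $M$ be a positive multiple of $4$. Let $\mathcal P\subset L^2(\Theta)$ be the polynomials of degree at most $M$ in each variable. Let $\chi$ be the probability density on $\Theta$ proportional to $\prod_i[x_i(1-x_i)]^{dM}$. Define the linear map $\Lambda:L^2(\Theta)\to\mathcal P$ by

$$
\langle\Lambda g,P\rangle=\int_\Theta g(x)\,e^{x^\top\Sigma^{-1}x/2}\,[P(-\Sigma\nabla)\chi](x)\,dx\qquad(P\in\mathcal P).
$$

This map depends on $z$ only through $\Gamma$.

Expanding in Legendre polynomials shows that the absolute values of the coefficients of $P$ sum to at most $C^M\|P\|$. The same sum for $\chi$ is at most $C^M$, and each application of a component of $\Sigma\nabla$ multiplies it by at most $CM$. Hence $\|\Lambda\|\le(CM)^{dM}$.

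Since $\chi$ vanishes to order $dM$ on the boundary, integration by parts gives

$$
\langle\Lambda q,P\rangle=\sum_ac_a'P(\theta_a),\qquad c_a'=c_a\int\chi(x)e^{x^\top\Sigma^{-1}\theta_a}dx\in[c,C]. \tag{6}
$$

*Step 3: $\Lambda q$ is long, but its projection on $\Lambda V$ is short.* Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of odd degree $j=M/2+1$. The polynomial $f(y)=(\mathrm{Ch}_j(y)/(jy))^2$ has degree $M$ and $f(0)=1$. On $[-1,1]$ it satisfies $0\le f(y)\le\min\{1,(jy)^{-2}\}$.

The product $P(x)=\prod_if(x_i-\theta_{1,i})$ is therefore nonnegative, with $P(\theta_1)=1$ and $\|P\|^2\le(4/j)^d$. By (6), $\|\Lambda q\|^2\ge cM^d$.

Let $(P_i)$ be an orthonormal basis of $\Lambda V$, and put $G_\Gamma=\sum_iP_i^2$. This function depends on $z$ only through $\Gamma$, and $\int G_\Gamma\le N+1$. By (6) and then (5),

$$
\mathbb E\|\mathrm{proj}_{\Lambda V}\Lambda q\|^2\le C\sum_a\mathbb E\,G_\Gamma(\theta_a)\le CN.
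$$

By Markov's inequality, with probability at least $1/2$ we have $\operatorname{dist}(\Lambda q,\Lambda V)^2\ge cM^d-2CN$. Choose $M$ of order $N^{1/d}$ so that the right side is at least $1$. Then $\operatorname{dist}(q,V)\ge(CM)^{-dM}$, as required. ∎

Call a change at $i$ *large* if $\|q_i-q_{i-1}\|\ge\omega_1/k$.

**Lemma 10 (repeated renewal).** *There are $c_0>0$ and $N_0$ such that, for large $t$ and all $N\ge N_0$, each of the following events has probability at least $0.9$.*

*(a) The time $t$ is regular, and $q_{2t},q_{4t},\dots,q_{2^Nt}$ has a subsequence of length at least $c_0N$ in which each term is at distance at least $\omega_N$ from the span of its predecessors.*

*(b) The time $t$ is regular, and $(t,2^Nt]$ contains at least $c_0N$ large changes.*

*Proof.* Apply Lemma 9 at the times $2^jt$, $0\le j<N$, and call its event a success. For (a), let $V$ be the span of the snapshots from earlier successes. For (b), let $V$ be the span of $q_{2^jt}$. A success then moves the snapshot by at least $\omega_1$ in $k$ changes, so one of them is large.

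In either case, a success has conditional probability at least $c$ whenever $2^jt$ is regular. By Lemma 6(b) and Markov's inequality, at least half of these times are regular, except with probability $0.04$.

The number of successes minus its compensator has variance at most $N$. For $N\ge N_0$, Chebyshev's inequality shows that it exceeds $-cN/4$, except with probability $0.04$. Finally, $t$ is irregular with probability at most $0.02$. Take $c_0=c/4$. ∎

### A.3 Proof of Theorems 1 and 3(a)

**Proposition 11 (no target is approximated).** *There is $C$ such that, for every probability measure $\nu$ and every sequence $m=m_n$ with $e^{-C\psi(m)}\ge1/n$,*

$$
\mathbb P\Big(\inf_{\bar q\in\mathcal Q_m}\|\pi^{\bar q_n^\star/\bar q}-\nu\|_*\ge e^{-C\psi(m)}\Big)\ge\frac12\qquad\text{for large }n.
$$

*Proof.* Let $C_1\ge N_0$ be an integer to be chosen, and set

$$
N=C_1m,\qquad \zeta=(2^{-N}\omega_N)^2,\qquad t=\lfloor n/2^N\rfloor .
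$$

Once $C_1$ is fixed, choose the constant in the statement so that $\zeta^2\ge e^{-C\psi(m)}$. Then $\zeta\ge n^{-1/2}$ and $t\to\infty$. The constants in the rest of the proof do not depend on $C_1$.

*Covering.* Let $\mathcal S$ be the set of $q\in\mathcal Q$ such that $\|\pi^{q/\bar q}-\nu\|_*<\zeta^2$ for some $\bar q\in\mathcal Q_m$. We show that $\mathbb P(\bar q_n^\star\in\mathcal S)\le1/2$.

If $\mathcal S$ is nonempty, fix one such pair and write its tilted density as $Lg_0$. By Lemma 5(b), every $q\in\mathcal S$ is within $C\zeta$ of a function $yg_0\bar q$ with $y\in[0,C]$ and $\bar q\in\mathcal Q_m$. These functions have at most $Cm$ bounded parameters and are $C$-Lipschitz in each. Hence $\mathcal S$ is covered by $(Cm/\zeta)^{Cm}$ deterministic balls of radius $C\zeta$.

By Lemma 6, enlarging the radius by $\zeta$ lets us replace $\bar q_n^\star$ with $\bar q_n^\circ$, at a cost $o(1)$ in probability.

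*Reduction to holding times.* By Lemma 7, we may use the ideal chain from $t$, again at a cost $o(1)$. Except with probability $0.2$, the event of Lemma 10(a) holds and $J(t,n)\le CN$. The second condition follows from Lemma 6(a) and Markov's inequality.

On $\{J(t,n)=j\}$,

$$
\bar q_n^\circ=\frac1n\sum_{i<t}q_i+\frac1n\sum_{l<j}H_lQ_l+\frac{n-T_j}{n}Q_j.
$$

Round the last coefficient to a multiple of $\zeta$. If $\bar q_n^\circ$ lies in one of the covering balls, then $Y_j:=n^{-1}\sum_{l<j}H_lQ_l$ lies in one of $(2/\zeta)(Cm/\zeta)^{Cm}$ balls of radius $C\zeta$. Their centers are determined by $j$, $\mathcal F_t$ and the jump chain.

Put $N'=\lceil c_0N\rceil-1$. Dropping the last term of the subsequence in Lemma 10(a) leaves indices $l_1<\dots<l_{N'}<j$ such that each $Q_{l_i}$ is at distance at least $\omega_N$ from the span of its predecessors. For fixed $j$, the existence of such a list depends only on the jump chain. When one exists, use the lexicographically first.

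*Small balls.* Fix $j$ and one ball, and discard the constraint $J(t,n)=j$. Condition on $\mathcal F_t$ with $t$ regular, on a jump chain for which the list exists, and on the holding times outside the list.

Project $Y_j$ on the last Gram–Schmidt vector of $Q_{l_1},\dots,Q_{l_{N'}}$. Membership of the ball confines $H_{l_{N'}}$ to a fixed interval of length $Cn\zeta/\omega_N$. Given that holding time, the preceding Gram–Schmidt vector confines $H_{l_{N'-1}}$ in the same way, and so on.

The holding times are independent, and each takes any given value with probability at most $a_+\kappa/t\le C2^N/n$. The ball therefore has probability at most

$$
\Big[\frac{C2^N}{n}\Big(\frac{Cn\zeta}{\omega_N}+1\Big)\Big]^{N'}\le(C\zeta^{1/2})^{N'}.
$$

Summing over the balls and over $j\le CN$ gives at most

$$
CN\,(2/\zeta)\,(Cm/\zeta)^{Cm}\,(C\zeta^{1/2})^{N'}.
$$

Since $\zeta\le4^{-N}$ and $m\le N$, for large $C_1$ this is at most $\zeta^{N'/4-C'm}\le0.1$. Altogether, $\mathbb P(\bar q_n^\star\in\mathcal S)\le0.3+o(1)$. ∎

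Taking $\nu=\pi_\epsilon$ proves Theorem 3(a).

*Proof of Theorem 1(a).* Put $\eta=e^{-C\psi(m)}$ and fix $\nu$. Under every conditioning event $F$, the event in Proposition 11 occurs infinitely often with probability at least $1/2$. By (Z), it does so almost surely.

Intersect over a countable dense set of measures $\nu$ and apply Lemma 5(a). The limsup in the theorem is $1$-Lipschitz in $\nu$, so the bound extends to every $\nu$. A uniform limit $r$ of $r_n$ would be bounded below and would give $\widehat\pi_n\to\pi^r$, a contradiction. ∎

*Proof of Theorem 1(b).* Fix $x\in\Theta$ and $\alpha>0$, and write $\phi_x=\varphi^\Theta_{x,\sigma^2I}$. If all archive members lie close enough to $x$, the snapshot is uniformly within $\alpha$ of $\phi_x$, whatever the weights.

Choose $R\ge\max\{2,3q_+/\alpha\}$. By Lemmas 6(b) and 8, for all large $t$ the event $\mathcal R_t$ occurs with such entrants with probability at least some $c(x,\alpha)>0$. On that event $\tilde q_i=q_{2t}$ for $2t+\ell<i\le Rt$, so $\|\bar q^\star_{Rt}-\phi_x\|_\infty\le2\alpha$. By (Z), this happens infinitely often almost surely.

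Use a countable dense set of points $x$, let $\alpha\downarrow0$ along a sequence, and note that $x\mapsto\phi_x$ is continuous. Almost surely, every $\phi_x$ is then a uniform limit point of $\bar q_n^\star$.

The density of $\pi^{r_n}$ is at most $q_+\bar q_n^\star/(\delta L_-)$. Pass to a weakly convergent further subsequence and apply Lemma 5(a). ∎

### A.4 Proof of Theorem 2

By Lemmas 5(b) and 6, replacing $\bar q_n^\star$ with $\bar q_n^\circ$ changes $B_n$ by $O_P(n^{-1}\log n)=o_P(1/m)$. We make this replacement throughout.

**Lower bounds.** For $\bar q\in\mathcal Q$, define the linear map

$$
\mathcal T_{\bar q}\,g=Lg/\bar q-\Big(\int Lg/\bar q\Big)\pi_\epsilon .
$$

Then $B_n\ge c\|\mathcal T_{\bar q_n}\bar q_n^\circ\|_*$.

Consider all vectors $\mathcal T_{\bar q}\Delta$ with $\bar q\in\mathcal Q$, $\Delta\in\mathcal Q-\mathcal Q$, $\int\Delta=0$ and $\|\Delta\|\ge\omega_1/k$. They form a compact subset of $(H^{d+2})^*$. This set excludes zero, because $\mathcal T_{\bar q}\Delta=0$ makes $\Delta$ a multiple of $\bar q$, and $\int\Delta=0$ then forces $\Delta=0$. Hence there is a fixed finite set $\mathcal E$ of unit vectors such that each of these vectors has inner product at least $c$ with some $e\in\mathcal E$.

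We will choose $t\to\infty$ and use the ideal chain from $t$, by Lemma 7. Work on the event that $t$ is regular. Restrict the cells to $(t,n]$, and suppose they have length at most $t$, after refinement if necessary. Call a change *solitary* if it is alone in its cell.

Let $\mathcal H$ be generated by $\mathcal F_t$, the jump chain, the number of changes in each cell, and the times of the nonsolitary changes. All grid snapshots are $\mathcal H$-measurable, and so is $\bar q_n$.

Given $\mathcal F_t$ and the jump chain, the probability that the changes in $(t,n]$ occur exactly at $t_1<\dots<t_j$ is, as a function of these times, proportional to

$$
\prod_{l=1}^j\Big(\frac{1-p_{l-1}}{1-p_l}\Big)^{t_l}.
$$

Given $\mathcal H$, the solitary change times are therefore independent. Since $p_l\le a_+\kappa/t$, each is uniform on its cell up to a bounded factor.

Write $\Delta_l=Q_l-Q_{l-1}$, so that

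$$
n\bar q_n^\circ=\sum_{i<t}q_i+(n-t)Q_0+\sum_{l=1}^{J(t,n)}(n-T_l)\Delta_l .
$$

For any $\mathcal H$-measurable $e\in\mathcal E$, it follows that

$$
B_n\ge c|X|,\qquad X=X_0-\frac1n\sum_{l\text{ solitary}}T_l\,\langle\mathcal T_{\bar q_n}\Delta_l,e\rangle, \tag{7}
$$

where $X_0$ is $\mathcal H$-measurable.

*Any grid.* Take $t=\lfloor n/2^{N_0}\rfloor$, and refine the cells at the multiples of $\lceil\alpha'n\rceil$. For small fixed $\alpha'$, Lemma 6(a) shows that all changes are solitary, except with probability $0.05$.

There are now at most $Cm$ cells. Those shorter than $\alpha n/m$ contain at most $C\alpha n$ calls. For small fixed $\alpha$ they contain no change, except with probability $0.05$.

By Lemma 10(b), with probability at least $0.8-o(1)$ some large change is solitary in a cell of length at least $\alpha n/m$. Choose $e$ for this change. Conditioning also on the other change times in (7) gives

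$$
\mathbb P(|X|\le y\mid\mathcal H)\le C\,\frac{ny+1}{\alpha n/m}.
$$

For $y=c/m$ with small $c$, and large $n$, this is at most $0.1$. This proves the lower bound in (a).

*Even grid.* By (a), we may assume that $m$ exceeds a large constant. Take $N=\lfloor\frac12\log_2m\rfloor$ and $t=\lfloor n/2^N\rfloor$, so that $h/t\le C/\sqrt m$. At most two cells in $(t,n]$ are shorter than $h$. By Lemma 6(a), every change in $(t,n]$ is solitary in a cell of length $h$, except with probability $0.1$.

Apply Lemma 10(b) and the pigeonhole principle. With probability at least $0.8-o(1)$, a single $e\in\mathcal E$ gives an inner product of at least $c$ in (7) for $N''\ge c\log m$ changes. For small $c'$, each of these $N''$ summands falls in any given interval of length $c'/m$ with probability at most $1/2$.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that a sum of $N''$ independent variables with this property falls in any interval of that length with probability at most $C/\sqrt{N''}$, where $C$ is absolute. Hence

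$$
\mathbb P\big(|X|\le\alpha\sqrt{N''}/m\mid\mathcal H\big)\le C\alpha+C/\sqrt{N''}\le0.1
$$

for small $\alpha$ and large $m$. This proves the lower bound in (b).

**Upper bounds.** Put $D_i=q_i-q_{i-1}$. For $i>n_0$, it vanishes unless a change occurs at $i$. By Lemma 5(b), denominator (3) satisfies

$$
B_n\le\frac Cm+\frac Cn\Big\|\sum_sE_s\Big\|,\qquad E_s=\sum_{i=\tau_s}^{\tau_{s+1}-1}(q_i-q_{\tau_s})=\sum_{i=\tau_s+1}^{\tau_{s+1}}(\tau_{s+1}-i)D_i .
$$

*Quadratic grid.* The first cell has $\|E_0\|\le Cn/m^2$. For $s\ge1$ and $i$ in cell $s$, we have $i>ns^2/m^2$, so

$$
\tau_{s+1}-i\le3ns/m^2\le3\sqrt{ni}/m .
$$

Lemma 6(a) gives $\sum_{i\le n}\sqrt i\,\|D_i\|=O_P(\sqrt n)$. Hence $B_n=O_P(1/m)$.

*Even grid.* Here $h\ge n^{1/3}$, so we may assume $h>2\ell$ and work on $\{n_0\le h/2\}$. The last cell and the cells starting before $h$ contribute $O(h)$.

On each remaining cell $(\tau,\tau+h]$, write $\tau+h-i=(h-1)/2+y_i$. Then $|y_i|\le h$, and the $y_i$ sum to zero over the cell. The terms with coefficient $(h-1)/2$ telescope across the cells to $O(h)$.

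Put $\bar D_i=\mathbb E[D_i\mid\mathcal F_{i-1}]$. By orthogonality of martingale differences, $\sum_iy_i(D_i-\bar D_i)$ has second moment at most

$$
Ch^2\sum_{h<i\le n}1/i\le Ch^2\log m .
$$

It remains to bound $\sum_iy_i\bar D_i$. If no change occurs in $(\tau-\ell,\tau+h]$, Assumption 3 makes $\bar D_i$ constant on the cell, so the cell contributes zero. Otherwise it contributes at most $Ch^2u_{\tau-\ell}$. Given $\mathcal F_{\tau-\ell}$, the second case has probability at most $Chu_{\tau-\ell}$.

The expected contribution of the cell is thus at most $Ch^3/\tau^2$, which sums to $O(h)$ over the cells. Altogether $\|\sum_sE_s\|=O_P(h\sqrt{\log m})$, and $h\le3n/m$ completes the proof. ∎

### A.5 Proof of Theorem 3(b) and Corollary 4

By Lemmas 5(b) and 6, it suffices to approximate $\bar q_n^\circ$ in $L^2(\Theta)$.

*The case $d\ge2$.* Average the longest final stretch $q_{t'},\dots,q_{n-1}$ that takes at most $m$ distinct values. This average is within $Ct'/n$ of $\bar q_n^\circ$.

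For a small constant $\alpha>0$, put $t=\max\{\lceil ne^{-\alpha m}\rceil,\lceil\log n\rceil\}$. If $n_0\le t$ and $J(t,n)<m$, then $t'\le t$. The claim is trivial for bounded $m$, so it suffices to show that

$$
\mathbb P(J(t,n)\ge m)\le Ce^{-cm}.
$$

Call a change at $i$ *halving* if $U_i\le u_{i-1}/2$. By (4), given the past and the occurrence of a change, it is halving with probability at least $a_-/(2a_+)$. By a Chernoff bound, there is $c_2>0$ such that at least $c_2m$ of the first $m$ changes after $t$ are halving, except with probability $e^{-cm}$.

The product of the archive's marks never increases, and each halving change reduces it by a factor of at least two. Outside that exceptional event, $J(t,n)\ge m$ therefore implies $v_n/u_t\le2^{-c_2m/k}$.

On the other hand, Lemma 6(a) and a union bound in (4) give $u_t\le e^{\alpha m}/t$ and $v_n\ge e^{-\alpha m}/n$, except with probability $Ce^{-\alpha m}$. These imply $v_n/u_t\ge e^{-3\alpha m}$. The two bounds are incompatible when $3\alpha k<c_2\log2$.

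*The case $d=1$.* Each snapshot extends to an entire function with $|q_i(z)|\le Ce^{C|z|^2}$. By Cauchy's estimate on the circle of radius $\sqrt j$, its $j$-th Taylor coefficient at zero has modulus at most $C(C/j)^{j/2}$.

By Carathéodory's theorem, a convex combination of at most $m$ snapshots has the same first $m-1$ Taylor coefficients as $\bar q_n^\circ$. Summing the remaining coefficients bounds the error on $[0,1]$ by $Ce^{-cm\log(m+1)}$. ∎

*Proof of Corollary 4.* By Lemma 5(a), the estimate has error $O_P(n^{-1/2})$ exactly when $B_n=O_P(n^{-1/2})$. The upper bounds of Theorems 2 and 3 give this when $m$ is a sufficiently large multiple of the listed order.

If $m$ is of smaller order along a subsequence, the corresponding lower bound shows that along it $\sqrt n\,B_n$ exceeds a diverging quantity with probability at least $1/2$. ∎
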